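# How Fast Must Label Noise Diminish? A Sharp Statistical Query Threshold for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotators make many small mistakes and few large ones. Margin-diminishing noise models this by bounding, with an envelope $\phi(t)$, the probability that the observed label scores at least $t$ below the Bayes label. We determine which envelopes permit efficient learning of linear classifiers under arbitrary bounded feature distributions. The goal is to predict, on most inputs, a label whose score is within a constant of the best.

In the statistical query model this is possible in polynomial time **if and only if $\int_0^\infty\phi<\infty$**. The equivalence holds for two classes when the envelope constrains the noise on average. It holds for an unrestricted number of classes when the envelope constrains the noise at every input. If the integral diverges, even weak learning is hard, at arbitrarily small noise rates.

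As a consequence, linear growth is the threshold for robust losses: weak learning by statistical queries is hard even when a halfspace has nearly zero $p$-th power hinge loss, for any fixed $p<1$. The main tool is a low-degree approximation of parity whose error has any prescribed non-integrable tail.

## 1 Introduction

Label noise in real data depends on the features. An ambiguous image is often given a plausible wrong label, whereas a clear image is seldom given an absurd one.

Zhang, Zheng, Wu, Goswami and Chen (2021) formalized this as *polynomial margin diminishing* (PMD) noise, which is unrestricted near the decision boundary and decays away from it. Their analysis has two stages. The decay first gives a level set on which a trained classifier agrees with the Bayes classifier, and progressive label correction then enlarges that set. Both stages rely on an assumption, level set consistency, by which training turns mostly correct labels into an accurate classifier.

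With arbitrary noise, that step is intractable even for halfspaces (Daniely, 2016). This leaves a basic question about the model: *how fast must the noise diminish for an efficient learner to obtain a reliable level set at all?*

In this paper we answer the question for linear scores. Call the difference between the best score and the score of a label its *gap*. Suppose the observed label has gap at least $t$ with probability at most $\phi(t)$.

- **If $\phi$ is integrable**, a polynomial-time algorithm predicts a label of gap below $s$ with probability at least $1-O(1/s)-\epsilon$. Faster decay gives better rates at a higher cost. The algorithm handles any number of classes and any bounded feature distribution.
- **If $\phi$ is not integrable**, then for every constant $s$, a statistical query (SQ) algorithm of polynomial cost fails on some instance. With two classes and an average envelope, its error is almost $1/2$. With many classes and a pointwise envelope, its error is almost $1$.

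For $\phi(t)=t^{-a}$, the transition is therefore at $a=1$. When $a<1$, the lower bound is $d^{(\log d)^{\Omega(1)}}$ in dimension $d$, and it holds even if every input has a unique Bayes label with a large margin.

The lower bound is our main contribution. An integrable envelope gives the label a bounded expected gap, which is the quantity that convex surrogates control. We show that no SQ method, whether it uses robust losses, sample selection or label correction, can tolerate any further envelope in these settings.

**Related works.** Noise that decreases with the margin was studied by Bylander (1998), Du and Cai (2015), and Menon et al. (2018). Distribution-free algorithms exist for binary Massart noise (Diakonikolas et al., 2019) and its margin-dependent versions (Chen et al., 2020; Chandrasekaran et al., 2024). Optimal error under Massart noise is SQ-hard (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022), as is multiclass learning with random noise (Diakonikolas et al., 2025). These lower bounds impose no decay on the noise.

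Losses of bounded or sublinear growth are a common defense against wrong labels (Zhang and Sabuncu, 2018; Amid et al., 2019). Ben-David et al. (2012) showed that the hinge loss is essentially optimal among *convex* losses. The closest hardness result is that of Daniely (2016): weak learning of halfspaces with polynomial weights is hard at noise rate $2^{-\log^{1-\nu}d}$. Those bounds cover bounded and certain subpolynomial losses, but no power $t^p$.

We follow his plan of encoding a parity by a low-degree polynomial. The usual approximations interpolate parity on the middle Hamming weights (Aspnes et al., 1994; Alman and Williams, 2015) and control how often the polynomial errs. We need a different construction, because we must also control the size of its errors, up to the limit of integrability. The phenomenon is akin to the absence of continuous linear functionals on $L^p$ for $p<1$ (Day, 1940).

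On the positive side, first-moment guarantees are known in inverse linear optimization (Bärmann et al., 2017; Sakaue et al., 2025). Our algorithm treats every odd moment and depends only polylogarithmically on the norms. It combines the second-order perceptron (Cesa-Bianchi et al., 2005), uncertainty weights (He et al., 2022) and maximal lotteries (Fishburn, 1984). Sakaue (2026) also chooses predictions by solving a skew-symmetric game.

## 2 Method

We define the noise family in Section 2.1 and give the algorithm in Section 2.2.

**Notations and preliminaries.** An *instance* consists of a distribution of pairs $(x,\tilde y)\in\mathbb R^d\times[C]$ and a matrix $W$ with rows $w_1,\dots,w_C$. The learner has access to the distribution but not to $W$. Class $i$ has score $u_i(x)=\langle w_i,x\rangle$. The Bayes labels are the classes of highest score, as happens when the clean posterior is the softmax of the scores.

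The *margin* of $x$ is the difference between its two highest scores. The *gap* of class $i$ is $g_i(x)=\max_j u_j(x)-u_i(x)$, and we write $\tilde g=g_{\tilde y}(x)$. For a possibly randomized classifier $f$, define
$$\operatorname{err}_s(f)=\mathbb P[g_{f(x)}(x)\ge s].$$
This bounds the probability that $x$ has margin at least $s$ and $f$ misses its Bayes label. With two classes the two probabilities are equal.

An *SQ algorithm* (Kearns, 1998) submits functions $q(x,\tilde y)\in[-1,1]$ and receives their expectations up to an additive tolerance. Running time counts real arithmetic operations, including square roots.

### 2.1 Margin-Diminishing Noise

**Definition 1 (Diminishing noise).** An *envelope* is a nonincreasing function $\phi:(0,\infty)\to[0,1]$. An instance is

- *pointwise $\phi$-diminishing* if $\mathbb P[\tilde g\ge t\mid x]\le\phi(t)$ for all $x$ and all $t>0$;
- *$\phi$-diminishing on average* if $\mathbb P[\tilde g\ge t]\le\phi(t)$ for all $t>0$.

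The first condition implies the second. PMD noise is a binary case of the first. To see this, suppose the clean posterior is $\eta=F(u_1-u_0)$, where $F$ is increasing and $F(-t)=1-F(t)$. On $\{\eta\ge\frac12+t_0\}$, PMD noise flips the label $1$ with probability at most $c_1(1-\eta)^{1+c_2}$. The observed label there differs from the Bayes label with probability at most $(1+c_1)(1-\eta)$. The other side is symmetric, so a valid pointwise envelope is
$$\phi(t)=\min\{1,\,A\,F(-t)\},\qquad A=\max\{1+c_1,\ (\tfrac12-t_0)^{-1}\}.\tag{1}$$

### 2.2 The Progressive Comparison Algorithm

In each round the algorithm compares the observed label with its own prediction. Fix an odd integer $k$, suppose $\|x\|,\|W\|_F\le B$, and put
$$\Phi_{ij}(x)=\big(B\,(\mathbf e_i-\mathbf e_j)\otimes x\big)^{\otimes k}\in\mathbb R^{d_k},\qquad d_k=(Cd)^k .$$
The vector $\mathbf w=(\operatorname{vec}(W)/B)^{\otimes k}$ has norm at most $1$, and $\langle\mathbf w,\Phi_{ij}\rangle=(u_i-u_j)^k$. Since $k$ is odd, $\Phi_{ji}=-\Phi_{ij}$.

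**Algorithm 1 (Progressive comparison).** The inputs are $k$, $B$ and a number of rounds $T\ge9$. Set $\beta=1/(24\sqrt T)$, $V_1=I$ and $S_1=0$. For $t=1,\dots,T$:

1. Factor $V_t=U_tU_t^\top$, and define
$$\omega_{ij}(x)=\frac1{\max\{1,\|U_t^{-1}\Phi_{ij}(x)\|\}},\qquad \zeta_{ij}(x)=\omega_{ij}(x)\,U_t^{-1}\Phi_{ij}(x).$$
2. Let $f_t(x)$ be drawn from a distribution $\lambda(x)$ on $[C]$ such that
$$\sum_j\lambda_j(x)\,\langle U_t^{-1}S_t,\zeta_{ij}(x)\rangle\le1\quad\text{for every } i.$$
3. Put $\zeta=\zeta_{\tilde y,f_t(x)}(x)$. Use statistical queries to obtain $m_t$ and a symmetric $H_t$ with
$$\|m_t-\mathbb E\zeta\|\le\tfrac1T,\qquad \mathbb E\zeta\zeta^\top\preceq H_t\preceq\mathbb E\zeta\zeta^\top+\tfrac1T I.$$
4. Set $S_{t+1}=S_t+U_tm_t$ and $V_{t+1}=U_t(I+\beta H_t)U_t^\top$.

The output classifier draws $t$ uniformly from $[T]$ at each prediction and applies $f_t$.

Step 2 is feasible because a skew-symmetric game has value zero.

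## 3 Analysis

### 3.1 Assumptions

**Assumption 1.** There is a known $B\ge2$ such that $\|x\|\le B$ and $\|W\|_F\le B$.

We make no other assumption on the features.

**Definition 2 (Tractable envelope).** An envelope $\phi$ is *tractable* if for every $\epsilon>0$ there are a constant $s\ge1$ and an SQ algorithm that achieves $\operatorname{err}_s\le\epsilon$ with probability at least $2/3$ on every $\phi$-diminishing instance. Its running time, number of queries and inverse tolerance must be polynomial in $d$, $C$ and $\log B$.

Both $s$ and the polynomial may depend on $\phi$ and $\epsilon$.

### 3.2 Main Result and Proof Sketch

Complete proofs are in the appendix.

**Theorem 1 (Threshold).** *Under Assumption 1, an envelope $\phi$ is tractable if and only if $\int_0^\infty\phi(t)\,dt<\infty$. This holds for pointwise noise with an unrestricted number of classes. It also holds for average noise, either with two classes or with an unrestricted number.*

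Each direction has a stronger form.

**Theorem 2 (Finite moments).** *Let Assumption 1 hold, let $k$ be odd, and let $\epsilon\in(0,1)$. For a suitable $T$, Algorithm 1 has running time and inverse tolerance $\operatorname{poly}((Cd)^k,\log B,1/\epsilon)$, and its output satisfies*
$$\operatorname{err}_s(f)\le3\,(2/s)^k\,\mathbb E[\tilde g^k]+\epsilon\qquad\text{for all } s\ge1 .$$

**Theorem 3 (Non-integrable envelopes).** *Let $\int_0^\infty\phi=\infty$, $s\ge1$, $\delta\in(0,\frac12)$ and $K\in\mathbb N$. For each item below there are $C$ and $d_0\ge C$ with the following property.*

*Let $d\ge d_0$, and take any SQ algorithm that makes at most $d^K$ queries of tolerance $d^{-K}$. There are a $C$-class instance with $x\in\{-1,0,1\}^d$, $\|W\|_F\le d$ and $\mathbb P[\tilde g>0]\le\delta$, and valid query answers, for which the item holds with probability at least $1-1/d$.*

*(a) There are two classes, the noise is $\phi$-diminishing on average, every input has margin at least $s$, and $\operatorname{err}_s\ge\frac12-\delta$.*

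*(b) The noise is pointwise $\phi$-diminishing, and $\operatorname{err}_s\ge1-\delta$.*

*(c) Provided that $\inf_{t\ge1}t^a\phi(t)>0$ for some $a\in(0,1)$: the noise is pointwise $\phi$-diminishing, every input has margin at least $s$, and $\operatorname{err}_s\ge1-\delta$.*

*Under the hypothesis of (c), with $\phi,s,\delta$ fixed, all three items have $\log d_0\le\operatorname{poly}(K)$. One may then take $K=(\log d)^{\Omega(1)}$.*

In (b) and (c), the number of classes grows with $K$. In (b), several classes tie for the highest score. Appendix A.6 gives hardness for all polynomial-time algorithms, assuming that sparse parities with noise are hard to learn.

**Corollary 1 (Sublinear losses).** *Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing, with $h(0)=0$ and $\liminf_{t\to\infty}h(t)/t=0$. Let $\delta\in(0,\frac12)$. Consider distributions on $\{-1,0,1\}^d\times\{\pm1\}$ for which some $w$ with $\|w\|\le2d$ satisfies*
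$$\mathbb E\,h\big((1-\tilde y\langle w,x\rangle)_+\big)\le\delta .$$
*No SQ algorithm with polynomially many queries of inverse-polynomial tolerance achieves $\mathbb P[f(x)\ne\tilde y]\le\frac12-\delta$ with probability $2/3$ on all of them.*

This covers $h(t)=t^p$ for every $p\in(0,1)$, and even $h(t)=t/\ln(e+t)$. In contrast, if $h(t)\ge ct$, then minimizing the hinge loss gives error at most $\delta/c+\epsilon$ in polynomial time.

**Corollary 2 (Exponential envelopes).** *Let Assumption 1 hold, let $\epsilon<\frac12$, and suppose $\mathbb P[\tilde g\ge t]\le Ae^{-t}$ for all $t>0$, where $A\ge1$. Then Algorithm 1 achieves $\operatorname{err}_s\le\epsilon$ at $s=O(\log(A/\epsilon))$, in time $(Cd)^{O(\log(1/\epsilon))}\operatorname{polylog}B$. For average noise, this $s$ is optimal up to a constant factor.*

By (1), Corollary 2 covers logistic models with PMD noise. It gives a finite-sample guarantee for them that does not assume level set consistency.

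Theorem 3 rests on three lemmas. For $z\in\{\pm1\}^n$, write $\chi_I(z)=\prod_{i\in I}z_i$ and $\chi=\chi_{[n]}$. A *signed monomial* is a function $\pm\chi_I$.

**Lemma 1 (Parity with diminishing errors).** *Let $\psi$ be an envelope with $\int_0^\infty\psi=\infty$, and let $K\ge2$ be an integer. There are integers $\ell,n_0,L$ such that for every $n\ge n_0$ there are polynomials $v_\rho$ on $\{\pm1\}^n$, indexed by seeds $\rho\in\{\pm1\}^\ell$, with these properties:*

1. *Each $v_\rho$ is a sum of at most $L$ signed monomials of degree at most $n/K$.*
2. *The error $e_\rho=\chi-v_\rho$ takes values in $\{0,4,8,\dots\}$.*
3. *For every $z$ and $t>0$, a uniform seed satisfies $\mathbb P_\rho[e_\rho(z)\ge t]\le\psi(t)$.*

*If $\psi(t)\ge t^{-a}/A$ for all $t\ge1$, with $a\in(0,1)$ and $A\ge2$, then $\ell$, $n_0$ and $\log L$ can be taken at most $K^{c}\log A$, where $c$ depends only on $a$.*

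Any polynomial of degree below $n$ is orthogonal to $\chi$, so its error has mean absolute value at least $1$. Lemma 1 shows that this error can be placed under any non-integrable tail, however small. The proof uses a linear code to reduce the degree of a monomial by a quarter, at the cost of a spike of height $2^{r+1}$ and probability at most $2^{-r}$. We repeat this step, spreading each round of spikes over many values of $r$.

We use the polynomials $v_\rho$ as scores. For part (b), the seed is included in the class label. The errors are one-sided, so they lower a few scores and never raise one.

For part (c) we must remove the ties. There the label is a string of parities, which also serves as its own seed. Inputs on which that seed fails need new labels, and relabeling must not create low-degree correlations. Call a function $p\ge0$ on a cube *$n$-flat* if $p-1$ has no monomials of degree below $n$. In particular, such a $p$ is a probability density.

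**Lemma 2 (Relabeling).** *Let $z=(z^1,\dots,z^J)$ with $z^j\in\{\pm1\}^n$. Fix $l\in\{\pm1\}^J$ and arbitrary sets $E_1,\dots,E_J\subseteq\{\pm1\}^n$. Define*
$$G=\{z:\ \chi(z^j)=l_j\text{ and }z^j\notin E_j\text{ for all }j\},$$
$$O=\{z:\ \#\{j:\chi(z^j)=l_j,\ z^j\in E_j\}\text{ is odd}\}.$$
*Then $2^J\mathbf 1_G+2\cdot\mathbf 1_O$ is $n$-flat.*

Finally, we hide $z$ among irrelevant bits. The argument is the standard Fourier one (Kearns, 1998; Blum et al., 1994).

**Lemma 3 (Hiding).** *Let $\pi$ be a distribution on labels, and let each $p_y\le\Gamma$ be $n$-flat on $\{\pm1\}^M$. For $X\in\{\pm1\}^{M\times N}$ and $\iota\in[N]^M$, put $z_i=X_{i,\iota_i}$ and*
$$P_\iota(X,y)=2^{-MN}\pi_y\,p_y(z),\qquad P_0(X,y)=2^{-MN}\pi_y .$$
*For every query $q$, a uniformly random $\iota$ satisfies*
$$\mathbb P_\iota\big[\,|\mathbb E_{P_\iota}q-\mathbb E_{P_0}q|>\tau\,\big]\le\Gamma N^{-n}\tau^{-2}.$$

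## 4 Conclusion

For linear classifiers in the SQ model, diminishing noise can be tolerated efficiently exactly when its envelope is integrable. The same threshold separates the hinge loss from all its sublinear versions.

The lower bounds do not address pointwise noise with a fixed number of classes, which includes the original binary PMD definition. It also remains open whether the ties in Theorem 3(b) can be removed for borderline envelopes such as $1/(t\log t)$.

## References

- J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS, 2015.
- E. Amid, M. Warmuth, R. Anil and T. Koren. Robust bi-tempered logistic loss based on Bregman divergences. NeurIPS, 2019.
- J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. Combinatorica, 1994.
- A. Bärmann, S. Pokutta and O. Schneider. Emulating the expert: inverse optimization through online learning. ICML, 2017.
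- S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- T. Bylander. Learning noisy linear threshold functions. Technical report, 1998.
- N. Cesa-Bianchi, A. Conconi and C. Gentile. A second-order perceptron algorithm. SIAM J. Comput., 2005.
- G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024.
- S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.
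- M. Day. The spaces $L^p$ with $0<p<1$. Bull. AMS, 1940.
- I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS, 2019.
- I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.
- I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
- J. Du and Z. Cai. Modelling class noise with symmetric and asymmetric distributions. AAAI, 2015.
- P. Fishburn. Probabilistic social choice based on simple voting comparisons. Rev. Econ. Stud., 1984.
- J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
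- A. Menon, B. van Rooyen and N. Natarajan. Learning from binary labels with instance-dependent noise. Machine Learning, 2018.
- R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT, 2022.
- S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
- S. Sakaue, T. Tsuchiya, H. Bao and T. Oki. Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. arXiv:2501.14349, 2025.
- Y. Zhang, S. Zheng, P. Wu, M. Goswami and C. Chen. Learning with feature-dependent label noise: a progressive approach. ICLR, 2021.
- Z. Zhang and M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. NeurIPS, 2018.

## A Appendix

### A.1 Proof of Lemma 1

**Shortening one monomial.** Let $r\ge1$ and $|I|\ge12r$. We claim that there are $I_1,\dots,I_r\subseteq I$ such that, for every nonempty $Q\subseteq[r]$, the symmetric difference $I_Q=\triangle_{q\in Q}I_q$ has size between $|I|/4$ and $3|I|/4$.

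Choose the sets independently and uniformly. Each $I_Q$ is then a uniform subset of $I$. By Hoeffding's inequality, the probability that some $Q$ fails is at most $2^{r+1}e^{-|I|/8}\le4^re^{-3r/2}<1$. Fix such sets for every pair $(I,r)$.

For a sign $\kappa$ and $\xi\in\{\pm1\}^r$, define the *spike*
$$Z=(1+\kappa\chi_I)\prod_{q=1}^r(1+\xi_q\chi_{I_q}).$$
It takes values in $\{0,2^{r+1}\}$. At any fixed $z$, it is nonzero with probability at most $2^{-r}$ over a uniform $\xi$. Expanding the product gives
$$\kappa\chi_I-Z=-1-\sum_{Q\ne\emptyset}\Big(\prod_{q\in Q}\xi_q\Big)\big(\chi_{I_Q}+\kappa\chi_{I\setminus I_Q}\big).\tag{2}$$
This is a sum of fewer than $2^{r+1}$ signed monomials, each of degree at most $3|I|/4$.

**Choosing the scales.** There will be $m=\lceil\log_{4/3}K\rceil$ stages. Set $L_0=1$. At stage $i$, put $\psi_r=\psi(mL_{i-1}2^{r+1})$.

Since $\psi$ is bounded, nonincreasing and non-integrable, $\sum_r2^r\psi_r=\infty$. Choose $r_i$ such that $\sum_{r=1}^{r_i}2^r\psi_r>2mL_{i-1}$. Put $q_r=\psi_r-\psi_{r+1}$ for $r<r_i$, and $q_{r_i}=\psi_{r_i}$. Summation by parts gives
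$$\sum_{r=1}^{r_i}2^rq_r\ge\frac12\sum_{r=1}^{r_i}2^r\psi_r>mL_{i-1}.$$
Hence there is a distribution $\mu_i$ on $[r_i]$, with dyadic rational probabilities, such that
$$\mu_i(r)\le\frac{2^rq_r}{mL_{i-1}}.\tag{3}$$
Set $L_i=2^{r_i+1}L_{i-1}$. After the last stage, set $L=L_m$ and $n_0=12K\max_ir_i$. None of these choices depends on $n$.

**The polynomial.** Start with the single term $\chi$. At stage $i$, draw $r\sim\mu_i$ and a uniform $\xi\in\{\pm1\}^r$. Replace every term $\kappa\chi_I$ with $|I|>n/K$ by the right side of (2), without merging equal terms. This is allowed because $n/K\ge12r$. All the random choices can be made from a fixed number $\ell$ of uniform bits, which form the seed.

After stage $i$ there are at most $L_i$ terms, each of degree at most $\max\{(3/4)^in,\,n/K\}$. This proves property 1.

Let $Z_i$ be the sum of the spikes subtracted at stage $i$. Then $e_\rho=\sum_iZ_i$, which proves property 2.

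For property 3, fix $z$ and condition on the earlier stages and on $r$. Then $Z_i(z)\le L_{i-1}2^{r+1}$, and $Z_i(z)\ne0$ with probability at most $L_{i-1}2^{-r}$. By (3),
$$\mathbb P[Z_i(z)\ge t/m]\le\frac1m\sum_{\substack{r\le r_i\\ mL_{i-1}2^{r+1}\ge t}}q_r\le\frac{\psi(t)}m,\tag{4}$$
because the sum, if nonempty, telescopes to a value of $\psi$ at a point no smaller than $t$. A union bound over the stages proves property 3.

**Power laws.** Suppose $\psi(t)\ge t^{-a}/A$ for $t\ge1$. Now take $r_i$ to be the least $r\ge1$ with $2^r\psi_r\ge mL_{i-1}$, and let $\mu_i$ be the point mass at $r_i$. Then (3), and hence (4), still holds.

Put $\Lambda_i=\log_2(2AmL_i)$. Since $2^r\psi_r\ge2^{(1-a)r}/(2AmL_{i-1})$, we have $r_i\le1+2\Lambda_{i-1}/(1-a)$. Therefore
$$\Lambda_i=\Lambda_{i-1}+r_i+1\le\frac5{1-a}\Lambda_{i-1},$$
and so $\Lambda_m\le K^{O_a(1)}\log A$. Finally, $\ell=\sum_ir_i\le\Lambda_m$, $\log_2L\le\Lambda_m$ and $n_0\le12K\Lambda_m$. ∎

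### A.2 Proof of Lemma 2

Put $b_j(z^j)=1-2\cdot\mathbf 1[\chi(z^j)=l_j,\ z^j\in E_j]$. Checking the three cases gives
$$b_j+l_j\chi(z^j)=2\cdot\mathbf 1[\chi(z^j)=l_j,\ z^j\notin E_j].$$
Also, $2\cdot\mathbf 1_O=1-\prod_jb_j$. Hence
$$2^J\mathbf 1_G+2\cdot\mathbf 1_O-1=\prod_j\big(b_j+l_j\chi(z^j)\big)-\prod_jb_j=\sum_{\emptyset\ne Q\subseteq[J]}\ \prod_{j\in Q}l_j\chi(z^j)\prod_{j\notin Q}b_j(z^j).$$
The blocks are disjoint, so every monomial on the right contains all $n$ variables of some block. ∎

### A.3 Proof of Lemma 3

Write $q_y=q(\cdot,y)$ and $\iota(I)=\{(i,\iota_i):i\in I\}$. By flatness,
$$\mathbb E_{P_\iota}q-\mathbb E_{P_0}q=\sum_y\pi_y\sum_{|I|\ge n}\widehat{p_y}(I)\,\widehat{q_y}(\iota(I)).$$
We have $\mathbb Ep_y^2\le\Gamma\,\mathbb Ep_y=\Gamma$. By Cauchy–Schwarz, the square of the difference is at most
$$\Gamma\sum_y\pi_y\sum_{|I|\ge n}\widehat{q_y}(\iota(I))^2 .$$
A fixed set of at least $n$ entries has the form $\iota(I)$ with probability at most $N^{-n}$. By Parseval's identity, the last display has expectation at most $\Gamma N^{-n}$. Markov's inequality completes the proof. ∎

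### A.4 Proof of Theorem 3

It suffices to prove the error bounds with $3\delta$ in place of $\delta$. Replace $\phi$ by $\min\{\phi,\delta\}$. This preserves non-integrability and the hypothesis of (c), and it ensures $\mathbb P[\tilde g>0]\le\delta$. Note that $\phi$ is positive everywhere.

For an integer $J$ to be chosen, set
$$\theta=\frac{\phi(2s)}2,\qquad\psi(t)=\frac{\theta}{8J}\,\phi(2sJt),\qquad K_1=18(K+1).$$
Apply Lemma 1 to $\psi$ and $K_1$, with $n=n_0$, and put $D=n/K_1\ge1$.

We choose $J$ as follows.

- In (a), take $J=1$.
- In (b), take $J=\lceil\log_2(1/\delta)\rceil$.
- In (c), take $J\ge\max\{\ell,\log_2(1/\delta)\}$. The power-law case of Lemma 1 applies with $A=O(J^2)$, so $\ell\le K_1^c\cdot O(\log 2J)$. A suitable $J=\operatorname{poly}(K)$ therefore exists.

For a sign $b$, let $v^b_\rho(z)=v_\rho(bz_1,z_2,\dots,z_n)$. Then $v^b_\rho=b\chi-e^b_\rho$, where $e^b_\rho$ also has properties 2 and 3.

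Let $z=(z^1,\dots,z^J)$ and $\sigma_j=\chi(z^j)$. For $l\in\{\pm1\}^J$ and a seed $\rho$, define
$$u_{l,\rho}(z)=s\sum_j\big(v^{l_j}_\rho(z^j)-1\big)=-s\sum_j\Big(2\cdot\mathbf 1[l_j\ne\sigma_j]+e^{l_j}_\rho(z^j)\Big).\tag{5}$$
This polynomial has degree at most $D$. Each of its values is either $0$ or at most $-2s$.

**Instance (a).** The input is a uniform pair $(z,\rho)$. The label is $\tilde y=\chi(z)$, and the scores are $u_\pm=\pm sv_\rho(z)/2$.

Since $v_\rho(z)$ is an odd integer, the margin is at least $s$. Moreover, $\tilde g=s(\chi v_\rho)_-\le se_\rho(z)$. Hence $\mathbb P[\tilde g\ge t]\le\psi(t/s)\le\phi(t)$.

**Instance (b).** The classes are the pairs $(l,\rho)$, with scores (5). The input $z$ is uniform, and its label is $(\sigma,\rho)$ for a fresh uniform seed $\rho$.

For each $z$, the label has a nonzero score with probability at most $J\psi(4)<1$. The highest score is therefore $0$, and
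$$\mathbb P[\tilde g\ge t\mid z]\le J\psi\big(t/(sJ)\big)\le\phi(t).$$
Every class with $l\ne\sigma$ has gap at least $2s$.

**Instance (c).** The classes are the strings $l\in\{\pm1\}^J$ and one further class $\bot$. Let $\rho(l)$ be the first $\ell$ bits of $l$. The scores are $u_l=u_{l,\rho(l)}$ and $u_\bot=-s$.

For each $l$, apply Lemma 2 with $E_j=\{e^{l_j}_{\rho(l)}>0\}$. This gives sets $G_l,O_l$ and a flat density $p_l=2^J\mathbf 1_{G_l}+2\cdot\mathbf 1_{O_l}$. Put $p_\bot=1$. Draw the label with probabilities $\pi_\bot=\theta$ and $\pi_l=(1-\theta)2^{-J}$, and then draw $z$ with density $p_{\tilde y}$.

By (5), $u_l=0$ on $G_l$ and $u_l\le-2s$ elsewhere. The sets $G_l$ are disjoint. So the Bayes label is $l$ on $G_l$, and it is $\bot$ outside $\bigcup_lG_l$. In both cases the margin is at least $s$.

To check the envelope, fix $z$. The conditional law of the label is proportional to the weights $\pi_yp_y(z)$. Their sum is always at least $\theta$, and it is at least $1$ on $\bigcup_lG_l$. The weights are of three kinds.

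- The weight $(1-\theta)\mathbf 1_{G_l}(z)$ goes to the Bayes label.
- The weight $\theta$ goes to $\bot$. It has a positive gap only on $\bigcup_lG_l$, where the gap is $s$. Its contribution to $\mathbb P[\tilde g\ge t\mid z]$ is at most $\theta\,\mathbf 1[t\le s]\le\phi(t)/2$.
- Each $l$ with $z\in O_l$ receives weight at most $2^{1-J}$.

For a label of the third kind, $\bar e_l:=\max_je^{l_j}_{\rho(l)}(z^j)$ is at least $4$. By (5), its gap is at most $sJ(2+\bar e_l)\le2sJ\bar e_l$. When $l$ is uniform, so is $\rho(l)$. A union bound over $j$ and over both signs shows that these labels contribute at most
$$\frac2\theta\;\mathbb P_l\Big[\bar e_l\ge\frac t{2sJ}\Big]\le\frac{4J}\theta\,\psi\Big(\frac t{2sJ}\Big)=\frac{\phi(t)}2 .$$
The noise is therefore pointwise $\phi$-diminishing.

**Making the scores linear.** In all three instances, the density of $z$ given the label is $n$-flat and at most $2^J$. In (a) and (b) it has the form $\prod_j(1+l_j\sigma_j)$. In (c) we use Lemma 2 and the disjointness of $G_l$ and $O_l$.

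Embed $z$ in a matrix $X$ as in Lemma 3, with $M=Jn$ and $N=\lfloor d^{1/(3D)}\rfloor$. Choose $d_0$ so that every $d\ge d_0$ satisfies
$$N\ge\max\{M+1,\,2^\ell\},\qquad d\ge\max\{2^{J+1},\ 1/\delta,\ sJC2^\ell(L+1)\}.\tag{6}$$

Let $x$ list all monomials of degree at most $D$ in $X$. There are at most $(MN+1)^D\le N^{2D}$ of them. In (a), take the tensor product of this list with the indicator vector of $\rho$. This uses at most $N^{3D}\le d$ coordinates, and we pad with zeros.

The scores are now linear in $x$, and (6) gives $\|W\|_F\le d$. The feature map is injective and does not depend on $\iota$. The irrelevant entries of $X$ are independent of everything else, so the margins and envelopes are unchanged. In (a), the seed is independent of $(X,\tilde y)$, so Lemma 3 applies after each query is averaged over $\rho$.

**The lower bound.** Say that a prediction *matches* $\tilde y$ if it equals $\tilde y$ in (a) and (c), or has the same first component in (b).

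In (a) and (c), a prediction of gap below $s$ is the Bayes label, which equals $\tilde y$ except with probability $\delta$. In (b), such a prediction always matches. So under $P_\iota$,
$$1-\operatorname{err}_s(f)\le P_\iota[f\text{ matches }\tilde y]+\delta.\tag{7}$$
Under $P_0$ the label is independent of the input. A match then has probability $1/2$ in (a), and at most $\max\{2^{-J},\theta\}\le\delta$ in (b) and (c).

Fix the algorithm's coins and answer every query by its expectation under $P_0$. This determines at most $d^K$ queries and an output $f$. Add one more query: the probability that $f(x)$ matches $\tilde y$, given $(x,\tilde y)$.

Since $N\ge d^{1/(6D)}$, we have $N^n\ge d^{K_1/6}=d^{3K+3}$. By Lemma 3, the probability over $\iota$ that any of these queries differs from its $P_0$ value by more than $d^{-K}$ is at most
$$2d^K\cdot2^J\cdot d^{-3K-3}\cdot d^{2K}\le1/d .$$
By averaging, some fixed $\iota$ satisfies the same bound over the coins. For that $\iota$, let the oracle return the $P_0$ value whenever it is valid. With probability at least $1-1/d$, the run is the one just described. Then (7) gives $\operatorname{err}_s\ge\frac12-2\delta$ in (a), and $\operatorname{err}_s\ge1-3\delta$ in (b) and (c).

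Under the hypothesis of (c), the quantities $J$, $\ell$, $n$, $\log L$ and $\log C$ are all at most $\operatorname{poly}(K)$. So (6) holds with $\log d_0\le\operatorname{poly}(K)$. ∎

This hardness is purely computational. Searching all $N^M$ values of $\iota$ for the best empirical match gives error $O(\delta)$ from $O(M\log N/\delta^2)$ samples.

### A.5 Proofs of Theorems 1 and 2 and the Corollaries

**Proof of Theorem 2.** We may assume $\mathbf w\ne0$. In round $t$, write
$$\omega_t=\omega_{\tilde y,f_t(x)}(x),\qquad Y_t=\omega_t\big(u_{\tilde y}(x)-u_{f_t(x)}(x)\big)^k=\langle U_t^\top\mathbf w,\zeta\rangle .$$

*Step 1: the sum $S_t$ stays small.* Let $\gamma_t=\|U_t^{-1}S_t\|$. Step 2 of the algorithm gives $\langle U_t^{-1}S_t,\mathbb E\zeta\rangle\le1$. Since $V_{t+1}\succeq V_t$ and $\|m_t\|\le2$,
$$\gamma_{t+1}^2\le\|U_t^{-1}S_t+m_t\|^2\le\gamma_t^2+2(1+\gamma_t/T)+4 .$$
While $\gamma_t\le3\sqrt T\le T$, the increase is at most $8$. By induction, $\gamma_t\le3\sqrt T$ for all $t\le T+1$.

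*Step 2: few comparisons are downweighted.* Let $R=(2B^2)^k$, so that $\|\Phi_{ij}\|\le R$. Then $\|V_{t+1}\|\le(1+\beta/T)\|V_t\|+R^2$, and hence $\|V_{T+1}\|\le4TR^2$.

If $\omega_t<1$ then $\|\zeta\|=1$. The eigenvalues of $\beta H_t$ lie in $[0,1]$, where $\ln(1+v)\ge v/2$. Therefore
$$\sum_t\mathbb P[\omega_t<1]\le\sum_t\operatorname{tr}H_t\le\frac2\beta\ln\det V_{T+1}\le48\sqrt T\,d_k\ln(4TR^2).\tag{8}$$

*Step 3: the positive part of $Y_t$ is controlled by its negative part.* Let $\nu_t=\|U_t^\top\mathbf w\|$. This sequence is nondecreasing, $\nu_1\le1$, and $|Y_t|\le\nu_t$. Thus
$$\nu_{t+1}^2\le(1+\beta/T)\nu_t^2+\beta\,\mathbb EY_t^2\le\nu_{t+1}\big((1+\beta/T)\nu_t+\beta\,\mathbb E|Y_t|\big).$$
Put $A_\pm=\sum_t\mathbb E(Y_t)_\pm$. Iterating gives $\nu_{T+1}\le2+2\beta(A_++A_-)$.

On the other hand,
$$A_+-A_--\nu_{T+1}\le\sum_t\langle U_t^\top\mathbf w,m_t\rangle=\langle\mathbf w,S_{T+1}\rangle\le\nu_{T+1}\gamma_{T+1}.$$
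By Step 1 and the choice of $\beta$,
$$A_+-A_-\le4\sqrt T\,\nu_{T+1}\le8\sqrt T+\tfrac13(A_++A_-).$$
Since $(Y_t)_-\le\tilde g^k$, this yields
$$A_+\le2A_-+12\sqrt T\le2T\,\mathbb E\tilde g^k+12\sqrt T.\tag{9}$$

*Step 4: the error.* If $g_{f_t(x)}(x)\ge s$, then $\tilde g\ge s/2$, or $\omega_t<1$, or $Y_t\ge(s/2)^k$. Use Markov's inequality, (8), (9) and $(2/s)^k\le d_k$ to obtain
$$\operatorname{err}_s(f)\le3(2/s)^k\,\mathbb E\tilde g^k+\frac{60\,d_k\ln(4TR^2)}{\sqrt T}.$$
The last term is at most $\epsilon$ for some $T=\operatorname{poly}(d_k,\log B,1/\epsilon)$.

*Cost.* The game in step 2 of the algorithm has entries bounded by $3\sqrt T$. Deterministic multiplicative weights solves it to accuracy $1$ in $O(T\log C)$ iterations.

Each entry of $\zeta$ or $\zeta\zeta^\top$, averaged over $\lambda(x)$, is a valid query. Tolerance $1/(2Td_k)$ suffices for step 3, once $I/(2T)$ is added to the symmetric matrix estimate. By Hoeffding's inequality, polynomially many samples answer all the queries with high probability. ∎

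**Proof of Theorem 1.** Suppose $\int\phi<\infty$. Then $\mathbb E\tilde g\le\int\phi$ in both noise models. Apply Theorem 2 with $k=1$, accuracy $\epsilon/2$ and $s=\max\{1,\,12\epsilon^{-1}\int\phi\}$.

Suppose $\int\phi=\infty$. The instances of Theorem 3 have $C\le d$ and admit $B=d$, so a polynomial cost is at most $d^K$ for some $K$. Parts (a) and (b), with $\delta=1/8$, then rule out $\epsilon=1/4$ for every $s$. ∎

**Proof of Corollary 1.** Choose increasing numbers $t_i\ge2^i$, for $i\ge1$, with $h(t_i)/t_i\le\delta2^{-i}$. Let $Y$ equal $t_i$ with probability $1/t_i$, and $0$ otherwise. Then $\mathbb EY=\infty$ and $\mathbb Eh(Y)\le\delta$.

Apply Theorem 3(a) with the non-integrable envelope $\phi(t)=\mathbb P[Y\ge2t]$, with $s=1$, and with $\delta/3$ in place of $\delta$. Let $w=w_+-w_-$. Every margin is at least $1$, so $(1-\tilde y\langle w,x\rangle)_+\le2\tilde g$. This is stochastically dominated by $Y$, so the loss of $w$ is at most $\delta$.

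The learner's output satisfies $\mathbb P[f\ne\tilde y]\ge\operatorname{err}_1(f)-\delta/3>\frac12-\delta$. ∎

**Proof of Corollary 2.** The gap $\tilde g$ is stochastically dominated by $\ln A$ plus a standard exponential variable. Hence $(\mathbb E\tilde g^k)^{1/k}\le\ln A+k$. Let $k$ be the least odd integer that is at least $\log_2(6/\epsilon)$, and let $s=4(k+\ln A)$. Theorem 2, with accuracy $\epsilon/2$, gives error at most $3\cdot2^{-k}+\epsilon/2\le\epsilon$.

For optimality, let $x\in\{0,1\}$ with $\mathbb P[x=1]=\min\{1,2Ae^{-s}\}$, and let the binary label be uniform. Both score differences $sx$ and $-sx$ satisfy the envelope. The errors of any classifier on these two instances sum to $\mathbb P[x=1]$. Achieving error $\epsilon<\frac12$ on both therefore requires $s\ge\ln(A/\epsilon)$. ∎

### A.6 Hardness Beyond Statistical Queries

**Assumption 2 (Sparse parity with noise).** Let $X$ be uniform on $\{\pm1\}^{n\times N}$. Let its label be $\prod_iX_{i,\iota_i}$, for an unknown $\iota$, flipped independently with probability $\theta$. For every $\theta\in(0,\frac12)$ there is $c>0$ such that, for all large constants $n$, no algorithm running in time $N^{cn}$ finds, with probability $2/3$, a predictor of the parity with constant advantage. The time includes evaluating the predictor.

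**Proposition 1.** *Let Assumption 2 hold, and let $\int_0^\infty\phi=\infty$, $s\ge1$ and $\delta\in(0,\frac12)$. No algorithm with training and prediction time $\operatorname{poly}(d,C,B)$ achieves $\operatorname{err}_s\le\frac12-\delta$ with probability $2/3$ on all pointwise $\phi$-diminishing instances. The same holds for two-class instances that are $\phi$-diminishing on average.*

*Proof.* Use instances (a) and (b) of Section A.4, both with $J=1$ and any $n\ge n_0$. Flip the parity bit of the label independently with probability $\theta$.

If the relevant polynomial error $e$ is zero, a positive gap requires a flip and is at most $2s$. If $e>0$, the gap is at most $2s+se\le2se$. So the gap is at least $t$ with probability at most
$$\theta\,\mathbf 1[t\le2s]+2\psi(t/(2s))\le\phi(t).$$
This holds on average in (a) and pointwise in (b).

A noisy parity sample can be turned into a sample from either instance by drawing $\rho$ and computing the features. This does not require knowing $\iota$. For large $N$ we may take $d=\lceil N^{3n/K_1}\rceil$ and $C,B\le d$.

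A prediction of gap below $s$ reveals the parity, except in (a) on the event $e>0$. That event has probability at most $\theta/8<\delta/2$. The supposed learner therefore predicts the parity with advantage $\delta/2$ in time $N^{O(n/K_1)}$. Since $\theta$ does not depend on $K_1$, taking $K_1$ large contradicts Assumption 2. ∎
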